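# Convergence of the minimum residual modified HSS iteration method is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum residual modified Hermitian and skew-Hermitian splitting (MRMHSS) iteration solves a complex symmetric system $(W+\iota T)\mathbf x=\mathbf b$ by alternating two preconditioned minimum residual steps. We prove that no algorithm can decide whether a given run of this iteration converges in exact arithmetic. For every shift $\alpha>0$ we construct one pair of real symmetric positive definite matrices, with algebraic entries if $\alpha$ is algebraic, on which the iteration simulates a two-counter machine with an undecidable halting problem. The input of the machine is encoded in a right-hand side with rational real and imaginary parts. If the machine runs forever, every step multiplies the residual norm by at most $0.6$. If it halts, the residuals tend to a nonzero vector. Hence the asymptotic convergence factor cannot be computed either. The matrices are large and ill-conditioned, and the result concerns the limit of the iteration, not a fixed stopping tolerance.

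**Keywords** Complex symmetric matrix · Modified Hermitian and skew-Hermitian splitting · Minimum residual technique · Stagnation · Undecidability

**Mathematics Subject Classification (2010)** 65F10 · 03D35 · 37N30

## 1 Introduction

This paper concerns the iterative solution of

$$A\mathbf x=\mathbf b,\qquad A=W+\iota T\in\mathbb C^{n\times n},\tag{1}$$

where $\iota=\sqrt{-1}$, the matrices $W$ and $T$ are real symmetric, $W$ is positive definite and $T$ is positive semi-definite.

Building on the Hermitian and skew-Hermitian splitting (HSS) method [5], Bai, Benzi and Chen [4] introduced the modified HSS (MHSS) iteration. It alternates solves with $\alpha I+W$ and $\alpha I+T$ and converges for every $\alpha>0$. Yang, Cao and Wu [18] equipped HSS with step lengths that minimize the residual. Zhang, Yang and Wu [19] did the same for MHSS and obtained the MRMHSS method, which was much faster than MHSS in most of their experiments. It is the flexible GMRES method [15] with two alternating preconditioners, restarted after every step.

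The minimum residual technique makes the iteration nonlinear, and the basic question becomes when it converges. The conditions in [18, 19] are stated through fields of values. Later work secured convergence by changing the norm [17], or applied such conditions to larger search spaces [7]. These results treat all initial guesses at once. They do not tell which runs converge when the condition fails.

That question is known to be delicate for restarted minimum residual methods. Embree [10] showed that the outcome can depend very sensitively on the initial residual. Essentially arbitrary finite convergence curves can be prescribed for GMRES [11] and restarted GMRES [16], with matrices whose order grows with the length of the curve. For Hermitian matrices, the limiting behavior of restarted iterations was recently studied in the resolution of Forsythe's conjecture [9]. None of these results excludes an exact, checkable criterion for the convergence of a given run.

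We show that for MRMHSS no such criterion exists, even for one fixed coefficient matrix. To our knowledge, this is the first undecidability theorem for the convergence of a minimum residual linear solver.

Undecidability is known for other dynamical systems, including generalized shifts [14], systems with piecewise constant derivatives [3], saturated linear systems [8] and replicator dynamics [2]. Our use of quantities that change at constant rates until one of them reaches zero follows [3] and the Waterfall Model [1]. Heteroclinic switching and Volterra's Lyapunov function are standard tools of population dynamics [12]. The difficulty here is that the nonlinearity cannot be designed. It consists of two prescribed scalar step lengths, and both preconditioners are determined by $A$.

Throughout, $(\mathbf x,\mathbf y)=\mathbf y^*\mathbf x$, the symbol $\mathbf 1$ denotes a vector of ones, and $\mathbb Q(\iota)=\mathbb Q+\iota\mathbb Q$. Section 2 recalls the method and states the main theorem. Section 3 constructs block diagonal matrices whose blocks decay at programmable relative rates. Section 4 shows how one of the blocks triggers stagnation. Section 5 carries out the simulation and proves the theorem, and Section 6 concludes.

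## 2 The MRMHSS iteration method and the main result

Define

$$G_1=A(\alpha I+W)^{-1},\qquad G_2=A(\alpha I+T)^{-1},\qquad \gamma_a(\mathbf r)=(\mathbf r,G_a\mathbf r),\quad a=1,2.$$

**Method 1** (The MRMHSS iteration method [19], residual form) Let $\mathbf r^{(0)}=\mathbf b-A\mathbf x^{(0)}$. Given $\mathbf r=\mathbf r^{(k)}$, compute $\mathbf r^{(k+1)}=\mathbf r^+$ from

$$\mathbf r'=\mathbf r-\lambda G_1\mathbf r,\quad \lambda=\frac{\gamma_1(\mathbf r)}{\|G_1\mathbf r\|^2};\qquad \mathbf r^+=\mathbf r'-\theta G_2\mathbf r',\quad \theta=\frac{\gamma_2(\mathbf r')}{\|G_2\mathbf r'\|^2}.\tag{2}$$

The second parameter in [19] is $\iota\theta$. Multiplying $G_2$ by a nonzero constant does not change the residuals.

A *two-counter machine* has a finite set $\mathcal S$ of states and counters $n_1,n_2$. In state $q$ it tests the counter with index $e(q)\in\{1,2\}$. It moves to a state $q^0$ if that counter is zero, and to a state $q^+$ otherwise; we allow $q^0=q^+$. It then adds $\Delta_e(q)\in\{-1,0,1\}$ to $n_e$ for $e=1,2$.

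On input $N$ the machine starts in a state $q_0$ with counters $(N,0)$. It *halts* if it reaches a state $q_{\rm h}\ne q_0$, in which it then remains with unchanged counters. By Minsky's theorem [13, Chapter 14], there is such a machine whose counters never become negative and whose set of halting inputs is undecidable. We fix one and call it $\mathcal M$.

**Theorem 1** *Let $\alpha>0$. There are an integer $n$, real symmetric positive definite matrices $W,T\in\mathbb R^{n\times n}$ such that $W/\alpha$ and $T/\alpha$ have algebraic entries, and a computable sequence $\mathbf b_N\in\mathbb Q(\iota)^n$ with the following property. Apply Method 1 in exact arithmetic with $\mathbf b=\mathbf b_N$ and $\mathbf x^{(0)}=0$.*

*(i) If $\mathcal M$ does not halt on $N$, then $\|\mathbf r^{(k+1)}\|\le0.6\,\|\mathbf r^{(k)}\|$ for all $k\ge0$.*

*(ii) If $\mathcal M$ halts on $N$, then $\mathbf r^{(k)}$ converges to a nonzero vector.*

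We use two facts from real algebra [6]. First-order statements over $\mathbb R$ with algebraic coefficients are decidable, and every nonempty set defined by such a formula contains a point with algebraic coordinates.

**Remark 1** Convergence for *all* initial guesses is decidable. It holds exactly when $\gamma_1$ and $\gamma_2$ have no common nonzero zero. Such a zero is a fixed point of (2), and if there is none, compactness of the unit sphere gives a uniform reduction factor. The undecidability thus lies in individual runs.

**Remark 2** It suffices to prove Theorem 1 with $\alpha=1$ and *Hermitian* positive definite $W,T$. Scaling $W$, $T$ and $\alpha$ together leaves $G_1,G_2$ unchanged. Moreover,

$$\begin{pmatrix}\operatorname{Re}W&-\operatorname{Im}W\\ \operatorname{Im}W&\operatorname{Re}W\end{pmatrix}\begin{pmatrix}\mathbf r\\-\iota\mathbf r\end{pmatrix}=\begin{pmatrix}W\mathbf r\\-\iota W\mathbf r\end{pmatrix},$$

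and likewise for $T$. The enlarged matrices are real symmetric positive definite. The map $\mathbf r\mapsto(\mathbf r,-\iota\mathbf r)$ doubles all inner products, so it carries runs to runs.

## 3 A family of programmable matrices

Let $\alpha=1$, let $\varepsilon>0$ be small, and put

$$\Omega=-\frac{9+\iota}{20},\qquad \zeta=\frac{\Omega}{1+\Omega},\qquad \eta=\varepsilon^5 .$$

The construction depends on the following data:

- a matrix $D=\operatorname{diag}(D_0,\dots,D_m)$ with $D_0=\varepsilon$, $D_1=1$ and $0<D_l<1$ for $l\ge2$;
- a finite set $J$ and, for each $j\in J$, a number $\xi_j\in(0,0.99]$;
- positive vectors $c_j=(c_{j0},\dots,c_{jm})^T$, collected in $c=(c_j)_{j\in J}$.

Define $\mathbf w\in\mathbb C^{m+1}$ by $\mathbf w^*\mathbf y=\dfrac{y_1-y_0}{(1+\iota)\zeta}-\iota y_0$, and set

$$C_j=\operatorname{diag}(c_j),\qquad H_j=\xi_j^{-1}\mathbf w\mathbf w^*+\varepsilon I,\qquad V_j=\operatorname{diag}(1,H_j^{1/2}).$$

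The blocks $W_j,T_j$ of order $m+2$ are given by

$$I+W_j=V_jP_jV_j,\qquad P_j=\operatorname{diag}\big(2,(\eta C_j)^{-1}\big),$$

$$I+T_j=V_jQ_jV_j,\qquad Q_j=(1+\varepsilon)\mathbf 1\mathbf 1^T+\operatorname{diag}\big(0,\varepsilon^2(\eta C_jD)^{-1}\big).$$

We append two scalar blocks:

$$W=\bigoplus_{j\in J}W_j\oplus10\varepsilon^{-2}\oplus3,\qquad T=\bigoplus_{j\in J}T_j\oplus\varepsilon\oplus1.\tag{3}$$

From now on $G_2$ denotes $\varepsilon^2A(I+T)^{-1}$. We write block $j$ of a residual as $V_j(v_j,\mathbf y_j)$, with $v_j\in\mathbb C$ and $\mathbf y_j=(1+\iota)\mathbf u_j-\iota v_j\mathbf 1$. The last two entries of the residual are $\omega_1,\omega_2$.

**Lemma 1** *For small $\varepsilon>0$, locally uniformly in $c$, the matrices (3) are Hermitian positive definite. In the coordinates $(v_j,\mathbf u_j),\omega_1,\omega_2$, the matrices $G_1,G_2$ and the Gram matrix of the inner product are rational in $(\varepsilon,c)$, with no pole at $\varepsilon=0$. At $\varepsilon=0$, on every block $j\in J$,*

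$$G_1(v,\mathbf u)=(v/2,\ \mathbf u),\qquad G_2(v,\mathbf u)=\big(0,\ D(\mathbf u-v\mathbf 1)\big).\tag{4}$$

*On the last two coordinates, $G_1=\operatorname{diag}(1,(3+\iota)/4)$ and $G_2=\operatorname{diag}(10,0)$ at $\varepsilon=0$. The limiting seminorm is*

$$\|\mathbf r\|^2=\sum_{j}\Big(|v_j|^2+\frac{|E_j|^2}{\xi_j}\Big)+|\omega_1|^2+|\omega_2|^2,\qquad E_j=\frac{u_{j1}}\zeta-v_j+\Big(1-\iota-\frac1\zeta\Big)u_{j0}.\tag{5}$$

*Proof* We drop the index $j$. Since $H\succeq\varepsilon I$, the lower diagonal block of $I+W$ is at least $(\varepsilon^4\max_lc_l)^{-1}I$, so $W\succ0$. The leading entry of $T$ is $\varepsilon$, the rest of its first column is bounded, and its lower diagonal block is at least $((\varepsilon^2\max_lc_l)^{-1}-1)I$. The Schur complement subtracts only $O(\varepsilon^{-1})$, so $T\succ0$.

In the coordinates $(v,\mathbf y)$ we have

$$G_1=I+\big(\iota Q-(1+\iota)V^{-2}\big)P^{-1},\qquad G_2=\varepsilon^2\big[\iota I+\big(P-(1+\iota)V^{-2}\big)Q^{-1}\big].$$

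Also $Q^{-1}(v,\mathbf y)=\big(v/(1+\varepsilon)-\mathbf 1^T\mathbf s,\ \mathbf s\big)$, where $\mathbf s=\varepsilon^{-2}\eta CD(\mathbf y-v\mathbf 1)$. With $B=(1+\iota)\eta H^{-1}C$, this gives

$$\begin{aligned}G_1\binom v{\mathbf y}&=\binom{\frac{1+\iota\varepsilon}2v+\iota(1+\varepsilon)\eta\,c^T\mathbf y}{(I+\iota\varepsilon^2D^{-1}-B)\mathbf y+\iota(1+\varepsilon)(\frac v2+\eta\,c^T\mathbf y)\mathbf 1},\\ G_2\binom v{\mathbf y}&=\binom{\varepsilon^2\frac{1+\iota\varepsilon}{1+\varepsilon}v-(1-\iota)\eta\,c^TD(\mathbf y-v\mathbf 1)}{\iota\varepsilon^2\mathbf y+(I-B)D(\mathbf y-v\mathbf 1)}.\end{aligned}\tag{6}$$

The matrices $\varepsilon D^{-1}$ and $\varepsilon H^{-1}$ have no pole at zero. The squared norm of the block is $|v|^2+\mathbf y^*H\mathbf y$, and $\mathbf w^*\mathbf y=E$. Setting $\varepsilon=0$ and substituting $\mathbf y=(1+\iota)\mathbf u-\iota v\mathbf 1$ proves (4) and (5). The scalar blocks are immediate. □

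When all $v_j$ are nonzero, we introduce

$$z_{jl}=\frac{u_{jl}}{v_j},\qquad p_j=\frac{|v_j|^2}{\sum_i|v_i|^2},\qquad \pi_a=\frac{|\omega_a|^2}{\sum_i|v_i|^2},\qquad \xi(p)=\Big(\sum_j\frac{p_j}{\xi_j}\Big)^{-1}.$$

Thus $\mathbf z=(z_{jl})$ describes the shapes of the blocks, while $p$ and $\pi$ are weights. The blocks are orthogonal, so $\lambda$ and $\theta$ depend only on $(\mathbf z,p,\pi)$. We write $\mathbf z^+=\Phi(\mathbf z,p,\pi)$. All formulas extend to zero weights.

The first rows of (6) show that

$$|v_j^+/v_j|^2=\Big|1-\lambda\frac{1+\iota\varepsilon}2\Big|^2\,\Big|1-\theta\varepsilon^2\frac{1+\iota\varepsilon}{1+\varepsilon}\Big|^2(1+\eta)^{\Psi_j}.\tag{7}$$

Near the points considered below, $\Phi$ and $\Psi_j$ are smooth in $(\mathbf z,p,\pi,\varepsilon,c)$, including at $\varepsilon=0$. There they satisfy

$$z'_{jl}=\frac{1-\lambda}{1-\lambda/2}\,z_{jl},\qquad z_{jl}^+=z'_{jl}-\theta D_l(z'_{jl}-1),\tag{8}$$

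$$\Psi_j=2\operatorname{Re}\sum_lc_{jl}\Big[\frac{\lambda\big((1-\iota)z_{jl}-1\big)}{1-\lambda/2}+2\theta D_l(z'_{jl}-1)\Big].\tag{9}$$

Only the last factor of (7) depends on $j$. Hence one step adds exactly $\Psi_i-\Psi_j$ to $\log_{1+\eta}(p_i/p_j)$.

For $0\le d\le1$ and $0\le\xi\le0.99$, define

$$Z_d(\xi)=\frac{\Omega d}{1+\Omega d+\xi\Omega(1-d)},\qquad z^*_{jl}(\xi)=Z_{D_l}(\xi),\qquad \varphi_j(\xi)=-\sum_lc_{jl}\big(1+\iota Z_{D_l}(\xi)\big),$$

where $D_0$ is taken to be $0$.

**Lemma 2** *If $\varepsilon=0$, $\pi=0$ and $\xi=\xi(p)$, then $\mathbf z^*(\xi)$ is a fixed point of $\Phi$. At this point,*

$$\lambda=\frac{2\xi}{1+\xi},\quad \theta=\frac{\xi\Omega}{1+\xi\Omega},\quad \frac{\|\mathbf r^+\|}{\|\mathbf r\|}=\frac1{1+\xi},\quad \Psi_j=4\xi\operatorname{Re}\varphi_j(\xi).\tag{10}$$

*Given $c^0$, there are a norm and constants $\varrho<1$ and $\delta>0$, all independent of $p$, such that $\Phi(\cdot,p,\pi)$ has Lipschitz constant at most $\varrho$ on the ball of radius $\delta$ about $\mathbf z^*(\xi(p))$ whenever $|\varepsilon|,|\pi|,|c-c^0|\le\delta$.*

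*Proof* At $\mathbf z^*$ we have $z_{j0}=0$ and $z_{j1}=\zeta$, so $E_j=0$. Normalize $\sum|v_j|^2=1$. Then $\gamma_1=1/2$ and $\|G_1\mathbf r\|^2=(1+1/\xi)/4$. This gives $\lambda$ and $z'_{jl}=(1-\xi)z_{jl}$.

Of the terms in (5), the second half-step changes only the $E_j$. The stated $\theta$ makes them all zero, so it is the minimizer. Thus

$$z^+_{jl}=\sigma_lz_{jl}+\theta D_l,\qquad \sigma_l=(1-\xi)(1-\theta D_l),$$

and the fixed point of this recursion is $Z_{D_l}(\xi)$. Substituting $\lambda/(1-\lambda/2)=2\xi$ and $\theta D_l(z'_{jl}-1)=-\xi z_{jl}$ into (9) completes (10).

Each $\sigma_l$ is a convex combination of $1-\xi$ and $(1-\xi)/(1+\xi\Omega)$. Since $|\Omega|<1/2$ and $\xi\ge\min_j\xi_j$, we have $|\sigma_l|\le\sigma<1$ uniformly. For a variation $\mathbf h$ of $\mathbf z$, put

$$N_1=\max_j|h_{j0}|,\quad N_2=\max_{i,j}|h_{i1}-h_{j1}|,\quad N_3=\max_j|h_{j1}|,\quad N_4=\max_{j,\ l\ge2}|h_{jl}|.$$

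The step lengths depend only on the entries with $l=0,1$. Linearizing (8) therefore gives

$$N_1^+\le\sigma N_1,\qquad N_2^+\le\sigma N_2,\qquad N_4^+\le\sigma N_4+C(N_1+N_3).$$

The orthogonality $(\mathbf r^+,G_2\mathbf r')=0$ reads

$$\sum_j\frac{p_j}{\xi_j}\,\frac{E_j^+}{v_j^+}\,\overline{(z'_{j1}-1)}=0.$$

At the fixed point $E_j^+=0$, and $z'_{j1}-1$ is nonzero and independent of $j$. Hence a convex combination of the $h_{j1}^+$ is $O(N_1)$, which gives $N_3^+\le C(N_1+N_2)$.

These four bounds are triangular. The derivative is therefore a uniform contraction in the norm $\sum_at^aN_a$ for a small rational $t>0$. Continuity and compactness finish the proof. □

The next lemma shows that the relative rates in (10) can be chosen almost freely.

**Lemma 3** *The real linear span of the functions $1+\iota Z_d$, with $d\in(0,1)$ rational, is dense in $C([0,0.99],\mathbb C)$.*

*Proof* Suppose that a complex measure $\nu$ satisfies $\operatorname{Re}\int(1+\iota Z_d)\,d\nu=0$ for all these $d$. Letting $d\to0$ gives $\operatorname{Re}\int d\nu=0$. Consequently

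$$F(t)=\int\iota Z_{1/t}\,d\nu=\int\frac{\iota\,d\nu(\xi)}{(1/\Omega+\xi)t+1-\xi}$$

has zero real part for $t>1$. Since $\operatorname{Im}(1/\Omega)>0$, the poles of the integrand form a compact subset of the open upper half-plane. By analyticity, $\operatorname{Re}F=0$ on the whole real axis. As $F(\infty)=0$, the maximum principle gives $F=0$ in the closed lower half-plane.

Now $Z_d(\xi)=\dfrac{d}{(1-d)(\xi-w)}$ with $w=-\dfrac{1/\Omega+d}{1-d}$. Thus the Cauchy transform of $\nu$ vanishes on a nonreal curve, and hence everywhere off $[0,0.99]$. All moments of $\nu$ vanish, so $\nu=0$. The Hahn–Banach theorem gives the assertion. □

## 4 The stagnation property of the MRMHSS iteration method

We first give a local criterion. In it, the *data* of (2) are $G_1$, $G_2$ and a positive semi-definite Gram matrix.

A half-step with $G_a$ and step length $\mu=\gamma_a/\|G_a\mathbf r\|^2$ changes $\gamma_b$ into

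$$\gamma_b-\mu(G_a\mathbf r,G_b\mathbf r)-\bar\mu(\mathbf r,G_bG_a\mathbf r)+O(|\mu|^2).$$

Let $\gamma=(\gamma_1,\gamma_2)$. Near a point where $\gamma=0$ and both $\|G_a\mathbf r\|$ are positive, it follows that

$$\mathbf r^+-\mathbf r=O(|\gamma|),\qquad \gamma(\mathbf r^+)=L(\mathbf r)\gamma(\mathbf r)+O(|\gamma|^2).\tag{11}$$

Here $L(\mathbf r)$ is real-linear and depends continuously on $\mathbf r$ and the data.

**Lemma 4** *Let $\hat{\mathbf r}$ be such a point, and let $L(\hat{\mathbf r})$ have spectral radius less than one. For all nearby data and initial residuals, the iteration converges to a nonzero vector.*

*Proof* In a suitable norm, (11) gives $|\gamma(\mathbf r^+)|\le\vartheta|\gamma(\mathbf r)|$ with $\vartheta<1$, for nearby data and on a closed ball about $\hat{\mathbf r}$ that excludes zero. While the orbit stays in this ball, its total length is $O(|\gamma(\mathbf r^{(0)})|)$. If the data and the initial residual are close enough, it never leaves the ball, and it converges. □

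We now distinguish a block $j_*\in J$. Once it dominates, the two scalar blocks grow relative to it, however small they have become, and stop the iteration.

**Lemma 5** *Fix $D_2,\dots,D_m$ and $c^0$, and suppose that for $c=c^0$*

$$|\varphi_{j_*}(0)-\varphi_j(0)-1|<0.01\qquad(j\ne j_*).\tag{12}$$

*For every sufficiently small $\xi_{j_*}$ there is a $\delta>0$ with the following property. Let $0<\varepsilon\le\delta$ and $|c-c^0|\le\delta$. If at some step*

$$p_{j_*}\ge1-\delta,\qquad \|\mathbf z-\mathbf z^*(\xi_{j_*})\|\le\delta,\qquad 0<\pi_1,\pi_2\le\delta,$$

*then the residuals converge to a nonzero vector.*

*Proof* Write $\xi=\xi_{j_*}$. In Steps 1–3 we study the *limit system*, in which $\varepsilon=0$, $p_{j_*}=1$ and all $z_{j0}=0$. The iteration preserves these conditions.

*Step 1: the reduced map.* Define $f$ by $z_{j_*1}=\zeta\big(1+\xi(f+10\bar\Omega\pi_1)\big)$, and put

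$$\nu_1=2+10\Omega=-\frac{5+\iota}2,\qquad \nu_2=\frac{3+\iota}2,\qquad \Lambda=1+\bar\nu_1\pi_1+\bar\nu_2\pi_2 .$$

For $|v_{j_*}|=1$, Lemma 1 gives

$$\begin{gathered}2\gamma_1=\Lambda+f+O(\xi),\qquad -\bar\Omega\gamma_2=f+O(\xi),\\ \xi\|G_1\mathbf r\|^2=\tfrac14+O(\xi),\qquad \xi\|G_2\mathbf r\|^2=|\Omega|^{-2}+O(\xi).\end{gathered}\tag{13}$$

All remainders are smooth in $(\xi,f,\pi)$ on bounded sets of $(f,\pi)$.

Hence $\lambda=2\xi(\Lambda+f)+O(\xi^2)$, and the first half-step changes $f$ into $-\Lambda+O(\xi)$. Then $\theta=\xi\Omega\Lambda+O(\xi^2)$, and the second half-step adds $\theta/(\xi\Omega)+O(\xi)$ to $f$. The weight $\pi_a$ is multiplied by $1-2\xi\operatorname{Re}((\nu_a-1)\Lambda)+O(\xi|f|+\xi^2)$. We obtain the closed system

$$f^+=O(\xi),\qquad \pi^+=\pi+\xi\mathcal F(\pi)+O(\xi|f|+\xi^2),\qquad \mathcal F(\pi)=\binom{\pi_1(7-18\pi_1+11\pi_2)}{\pi_2(-1+3\pi_1-2\pi_2)}.\tag{14}$$

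Fix $C_f$ such that $|f^+|<C_f\xi$ whenever $|f|,\pi_1,\pi_2\le1$.

*Step 2: capture.* Let

$$\mathcal K=\{|f|\le C_f\xi,\quad 0.3\le\pi_1\le0.39,\quad 0.0005\le\pi_2\le0.001\}.$$

Along $\dot\pi=\mathcal F(\pi)$, the function $3(\pi_1-\log\pi_1)+11(\pi_2-\log\pi_2)$ has derivative

$$-54(\pi_1-1)^2+66(\pi_1-1)(\pi_2-1)-22(\pi_2-1)^2.$$

This form is negative definite. So $(1,1)$ attracts compact subsets of the open quadrant uniformly. Since (14) is Euler's method with local error $O(\xi^2)$, orbits from $\mathcal K$ reach any prescribed neighborhood of $(f,\pi)=(0,1,1)$ when $\xi$ is small.

The Jacobian $\mathcal F'(1,1)$ has trace $-20$ and determinant $3$. Choose a Euclidean norm $|\cdot|_*$ in which it is strictly dissipative. By (14), the reduced map is then a contraction in the norm $\sqrt\xi\,|f|+|\pi|_*$, on a neighborhood of $(0,1,1)$ that does not depend on $\xi$.

The affine map $(f,\pi)\mapsto(\Lambda+f,f)$ is invertible over $\mathbb R$ and vanishes at $(0,1,1)$. By (13), the normalized $\gamma$ is a local coordinate system, and it has a zero within $O(\xi)$ of this point. That zero is the fixed point of the contraction.

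Thus every orbit from $\mathcal K$ has geometrically decreasing step lengths. Its residual converges to some $\hat{\mathbf r}$ with $v_{j_*}\ne0$ and $\gamma(\hat{\mathbf r})=0$. By (11), $L(\hat{\mathbf r})$ is similar to the derivative of the reduced map at its fixed point. Hence Lemma 4 applies at $\hat{\mathbf r}$.

*Step 3: approach to $\mathcal K$.* Let $\mathcal U$ be the compact set defined by

$$|f|\le C_f\xi,\qquad 0\le\pi_1\le0.39,\qquad 0\le\pi_2\le0.001,\qquad |z_{jl}-Z_{D_l}(0)|\le\delta_1\quad(l\ge1).$$

On $\mathcal U$ we have $|\Lambda|<1.1$ and

$$\operatorname{Re}\Lambda=1-2.5\pi_1+1.5\pi_2>0.02,\qquad \operatorname{Re}\big((1+\Omega)\Lambda\big)=0.55-1.35\pi_1+0.8\pi_2>0.02.$$

By convexity, $\operatorname{Re}((1+\Omega D_l)\Lambda)>0.02$ for every $l$. Equations (8) and (9) give

$$z_{jl}^+-Z_{D_l}(0)=\big(1-\xi\Lambda(1+\Omega D_l)\big)\big(z_{jl}-Z_{D_l}(0)\big)+O(\xi^2),$$

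$$\Psi_j=4\xi\big[\operatorname{Re}(\Lambda\varphi_j(0))+O(\delta_1+\xi)\big].$$

Choose $\delta_1$ small, and then $\xi$ small. The following statements then hold on $\mathcal U$.

1. The bounds on $f$ and $z_{jl}$, and the upper bound on $\pi_1$, hold strictly after one step. For $\pi_1$, this is because $7-18\pi_1+11\pi_2<0$ near $\pi_1=0.39$.
2. The multiplier $(1-\lambda)/(1-\lambda/2)$ of $z_{j0}$ has modulus less than one.
3. By (12), $\Psi_{j_*}>\Psi_j$ for $j\ne j_*$.
4. The product $\pi_1\pi_2^6$ is multiplied by more than $1+\xi/2$, because $(7-18\pi_1+11\pi_2)+6(-1+3\pi_1-2\pi_2)=1-\pi_2$.
5. The multiplier of $\pi_2$ is less than $2$, and it is less than $1$ if $\pi_1\le0.3$.

*Step 4: perturbation.* Now fix $\xi$. Enlarge $\mathcal U$ by allowing $|z_{j0}|\le\delta_0$. For small $\delta_0$, statements 1–5 persist, and the new bound also holds strictly after one step. These are strict inequalities on a compact set. They therefore persist when $\varepsilon$, $|c-c^0|$ and $1-p_{j_*}$ are small in terms of $\delta_0$.

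For small $\delta$, the orbit in the lemma starts in this enlarged set. By 3, $p_{j_*}$ does not decrease. The orbit can thus leave only through $\pi_2>0.001$, and by 4 it does so. By 5, its last point before leaving has $(f,\pi)\in\mathcal K$.

Normalize the residual at this point by $v_{j_*}=1$. As $\delta_0,\delta\to0$, it approaches a compact set of residuals covered by Step 2. Each of those enters a neighborhood given by Lemma 4 after finitely many steps, and so does every nearby residual for nearby data. A finite subcover gives the required $\delta_0$ and $\delta$. □

## 5 The convergence property of the MRMHSS iteration method

We now choose the blocks so that they simulate $\mathcal M$. Let

$$J=\{R_0,R_1,R_2,R_3\}\cup(\mathcal S\times\mathbb Z_{12}),\qquad j_*=(q_{\rm h},0),\qquad \mathcal Q_a=\{(q,\ell):\ell\equiv a \bmod 4\}.$$

The $R_a$ are *registers* and the other blocks are *controls*. Indices of $R$ and $\mathcal Q$ are taken modulo $4$. We give $J$ the edges $R_a\to j$ for $j\in\mathcal Q_a$, and $j\to R_{a+1}$ for $j\in\mathcal Q_a\setminus\{j_*\}$.

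The run will consist of phases, each with a dominant block $i$, called the *leader*. The *depth* of block $j$ is $d_j=\log_{1+\eta}(p_i/p_j)$. For $i\ne j_*$, we want $d_j$ to change at the following rate $a_{ij}$.

- If $i=R_a$, the rate is $-1$ on $\mathcal Q_a$, $0$ on the registers, and $1000$ on all other controls.
- If $i=(q,\ell)\in\mathcal Q_a$, the rate is $k_i$ on $R_a$, $-1$ on $R_{a+1}$, $0$ on the other registers and on $\mathcal Q_a$, and $1000+\beta_{ij}$ on all other controls.

The multiplier $k_i$ and the *penalties* $\beta_{ij}$ for $i=(q,\ell)$ are as follows.

- If $\ell\equiv0\bmod3$, then $k_i=200$. The penalty is $0$ on $(q,\ell+1)$, $(q,\ell+2)$ and $(q^+,\ell+3)$. It is $3$ on $(q^0,\ell+3)$ if $q^0\ne q^+$, and it is $8$ elsewhere.
- If $\ell\equiv e\bmod3$ with $e\in\{1,2\}$, then $k_i=200\cdot2^{-\Delta_e(q)}$. If $e=e(q)$, the penalty on $(q^+,\ell+3-e)$ is $4$. All other penalties are $0$.

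Choose distinct rational numbers $\xi_j$, $j\ne j_*$, with $\xi_{R_0}=0.95$ and $\xi_{R_3}=0.99$, in the order

$$R_0<\mathcal Q_0\setminus\{j_*\}<R_1<\mathcal Q_1<R_2<\mathcal Q_2<\mathcal Q_3<R_3 .$$

The number $\xi_{j_*}$ will be smaller than all of them. For every edge $i\to j$,

$$a_{hj}<a_{hi}\quad\text{whenever $h\ne j_*$ and $\xi_h$ lies in the closed interval between $\xi_i$ and $\xi_j$}.\tag{15}$$

For an edge $R_a\to j$, the block $h$ is $R_a$ or belongs to $\mathcal Q_a$, and (15) reads $-1<0$ or $0<k_h$. For an edge $j\to R_{a+1}$, the ordering excludes $h=R_a$. If $h\in\mathcal Q_a$, the inequality is $-1<0$. Otherwise the rate of $R_{a+1}$ is at most $400$ and that of $j$ is at least $1000$.

**Lemma 6** *The remaining parameters, with $\varepsilon$ rational, and rational constants $\mu,\pi_*>0$ and $C,C_0\ge1$ can be chosen so that $W,T$ are Hermitian positive definite with algebraic entries and the following holds. Call an initial residual admissible if*

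$$v_j\ne0\ \ (j\in J),\qquad \|\mathbf z-\mathbf z^*(\xi(p))\|<\varepsilon,\qquad 0<\pi_1,\pi_2<\pi_* .$$

*Put $k_*=2+\lceil2\mu^{-1}\log_{1+\eta}(2/\varepsilon)\rceil$. Consider the run from an admissible residual, as long as $p_{j_*}>\varepsilon$ has occurred at no more than $k_*$ steps.*

*(a) We have $|\Psi_i-\Psi_j|\le C_0$. For $i\ne j_*$, summing over any interval of steps gives*

$$\sum|\Psi_i-\Psi_j-a_{ij}|\le C+C\sum(1-p_i).$$

*(b) If $i\to j$ is an edge and $p_i+p_j\ge1-\varepsilon$, then $\Psi_j-\Psi_i\ge\mu$.*

*(c) If $p_{j_*}\le\varepsilon$, then $\|\mathbf r^+\|\le0.6\|\mathbf r\|$.*

*(d) If $p_{j_*}\ge1-\varepsilon$ at some step, then the residuals converge to a nonzero vector.*

*Proof* *Choice of $D$ and $c^0$.* Let $\psi_j$ be the real piecewise linear function on $[0,0.99]$ with

$$\psi_j(\xi_h)=-\frac{a_{hj}}{4\xi_h}\quad(h\ne j_*),\qquad \psi_{j_*}(0)=1,\qquad \psi_j(0)=0\quad(j\ne j_*).$$

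By (15), $\psi_j>\psi_i$ on the interval of each edge $i\to j$. For the edge $R_0\to j_*$, this holds on all of $[0,0.95]$.

Evaluation of real parts at the points $\xi_h$, $h\ne j_*$, maps the dense subspace of Lemma 3 onto $\mathbb R^{|J|-1}$. Fix a linear right inverse. Approximate each $\psi_j$ in that subspace, and use the right inverse to make these values exact. Close enough approximations satisfy (12), and their real parts satisfy the strict edge inequalities.

Let $D_2,\dots,D_m$ be all values of $d$ used in the approximations and in the right inverse. The approximations then have the form $\varphi_j$, with real coefficients. Adding one constant to all coefficients makes them positive and leaves every difference $\varphi_i-\varphi_j$ unchanged. This defines $c^0$. Next fix a rational $\xi_{j_*}<0.95$ small enough for Lemma 5. Constants in the $O$-terms below are independent of $\varepsilon$.

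*Exact rates.* For $i\ne j_*$, set $p_i=1$ and $\pi=0$. By Lemma 2, $\Phi$ has a unique fixed point $\mathbf z^{[i]}=\mathbf z^*(\xi_i)+O(\varepsilon)$ in a fixed ball, and this point depends smoothly on $(\varepsilon,c)$. We require

$$\Psi_i-\Psi_j=a_{ij}\quad\text{at this fixed point},\qquad i\ne j_*,\ j\ne i.\tag{16}$$

At $\varepsilon=0$, these are the linear equations $4\xi_i\operatorname{Re}(\varphi_i-\varphi_j)(\xi_i)=a_{ij}$ for $c$. They have full row rank, and $c^0$ solves them. The implicit function theorem gives solutions $c=c^0+O(\varepsilon)$.

By (7), condition (16) says that $|v_i^+/v_i|^2=(1+\eta)^{a_{ij}}|v_j^+/v_j|^2$. The exponents are integers. For rational $\varepsilon$, the solutions in a small rational ball are therefore defined by a first-order formula with algebraic coefficients. We may thus take $c$ algebraic, and then $W,T$ have algebraic entries.

*Tracking.* The weights $p$ change by $O(\eta)$ per step. As long as $\pi_1+\pi_2\le\varepsilon$, Lemma 2 gives

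$$\|\mathbf z^+-\mathbf z^*(\xi(p^+))\|\le\varrho\|\mathbf z-\mathbf z^*(\xi(p))\|+O(\varepsilon).$$

Hence $\mathbf z=\mathbf z^*(\xi(p))+O(\varepsilon)$, and (10) holds up to $O(\varepsilon)$. For small $\varepsilon$, this proves the first bound in (a), as well as (b) with $\mu$ independent of $\varepsilon$. If $p_{j_*}\le\varepsilon$, then $\xi(p)\ge0.95-O(\varepsilon)$, which proves (c).

Up to $O(\varepsilon)$, the multipliers of $\pi_1$ and $\pi_2$ are

$$(1-\xi)^2|1-10\theta|^2\qquad\text{and}\qquad 1-\xi+\xi^2/2,$$

with $\theta$ from (10). Since $\theta$ is nonreal and $|\theta|<1$, both are positive and bounded on $[\xi_{j_*},0.99]$. Both are below $0.51$ on $[0.95,0.99]$. So the $\pi_a$ remain positive, and they contract by $0.6$ at all but at most $k_*$ steps. Once $\varepsilon$ is fixed, a sufficiently small $\pi_*$ guarantees by induction that $\sum(\pi_1+\pi_2)\le\varepsilon$ over the steps considered. This justifies the assumption made above, and Lemma 5 now gives (d).

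Finally, Lemma 2 and smoothness give

$$\|\mathbf z^+-\mathbf z^{[i]}\|\le\varrho\|\mathbf z-\mathbf z^{[i]}\|+C'(1-p_i+\pi_1+\pi_2)$$

when $p_i$ is near $1$. For other $p$, the same bound follows from boundedness after enlarging $C'$. Summing it, and using (16) and the Lipschitz continuity of $\Psi_i-\Psi_j$, proves (a). □

These parameters are fixed from now on. The next lemma shows that a phase produces only a bounded error in the depths, however long it lasts.

**Lemma 7** *There are constants $K$ and $C_1$ with the following property. Let $i^-\to i\to i^+$ be edges, and consider a run from an admissible residual on which $p_{j_*}\le\varepsilon$ so far. Let $d_j$ be the current depths relative to $i$, and put $\tau=d_{i^+}$ and $\Theta=K\log(\tau+2)$. Suppose that $|d_{i^-}|\le C_0$, that $\tau\ge\max(1,\Theta)$, and that*

$$d_j+ta_{ij}\ge\Theta\qquad(0\le t\le\tau,\ \ j\notin\{i^-,i,i^+\}).$$

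*Then $d_{i^+}$ eventually becomes nonpositive. At the first such step, the depth of each $j$ relative to the new leader $i^+$ differs from $d_j+\tau a_{ij}$ by at most $C_1$, and the depth of $i$ lies in $[0,C_0]$.*

*If $i^+\ne j_*$, then $p_{j_*}\le\varepsilon$ throughout the phase. If $i^+=j_*$, the residuals converge to a nonzero vector.*

*Proof* Note that $a_{ii^+}=-1$, $a_{ii^-}\ge1$, and all rates are at least $-1$. Let $d_j(t)$ be the depth relative to $i$ after $t$ steps, and put $\mathcal E(t)=\max_j|d_j(t)-d_j-ta_{ij}|$. Let $t_1$ be the first time at which $d_{i^+}(t)\le0$ or $\mathcal E(t)>\Theta/4$.

For $t<t_1$ we have $t\le\tau+\Theta/4\le2\tau$. If $t\le\tau/2$, every block except $i,i^-$ has depth at least $\Theta/4$. If $t>\tau/2$, every block except $i,i^+$ has depth at least $\Theta/4-C_0$. Choose $K$ so large that, for all $\tau\ge1$,

$$|J|\,(2\tau+1)\,(1+\eta)^{C_0(k_*+2)-\Theta/4}\le\varepsilon/2.\tag{17}$$

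The weights of the deep blocks then sum to at most $\varepsilon/2$ over the whole interval.

By Lemma 6(b), $d_{i^-}$ increases by at least $\mu$ per step for $t\le\tau/2$, and $d_{i^+}$ decreases by at least $\mu$ per step afterwards. The event $p_{j_*}>\varepsilon$ can occur only during this decrease, with $i^+=j_*$, and then at fewer than $k_*$ steps. By induction on $t$, Lemma 6 thus remains applicable.

It follows that $p_{i^-}$ in the first part and $p_{i^+}$ in the second part are bounded by geometric sequences. Hence $\sum_{t<t_1}(1-p_i)$ is bounded independently of $K$ and $\tau$. Lemma 6(a) gives $\mathcal E(t_1)\le C''$, with $C''$ also independent of them. Enlarge $K$ so that $\Theta/4>C''$. Then $-C_0\le d_{i^+}(t_1)\le0$ and $|t_1-\tau|\le C''+C_0$, which proves the assertions about depths.

Suppose finally that $i^+=j_*$. By (17), the blocks other than $i,j_*$ keep total weight at most $\varepsilon/2$ for $k_*$ further steps. The decrease of $d_{j_*}$ therefore continues. Fewer than $k_*$ steps after $p_{j_*}$ first exceeds $\varepsilon$, we have $p_i\le\varepsilon/2$, and so $p_{j_*}\ge1-\varepsilon$. Lemma 6(d) applies. □

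*Proof of Theorem 1* Let $q_s$ and $n_1(s),n_2(s)$ be the state and the counters of $\mathcal M$ after $s$ instructions on input $N$. For a large integer $M$ independent of $N$, define

$$Y_{3s}=200^s\,2^NM(N+1),\qquad Y_{3s+e}=2^{-n_e(s)}Y_{3s}\quad(e=1,2).$$

Then $Y_{\ell+3}\ge100Y_\ell$, and so $Y_\ell\ge m_\ell:=100^{\lfloor\ell/3\rfloor}M(N+1)$.

*The right-hand side.* Choose an admissible $\mathbf b_N$ whose depths relative to $(q_0,0)$ differ by less than $1$ from the following values: $0$ for $R_0$; $Y_0,Y_1,Y_2$ for $R_1,R_2,R_3$; and $Y_0$ for all other controls. These conditions define a nonempty open set. Membership of a vector in $\mathbb Q(\iota)^n$ is decidable, because the fixed parameters are algebraic. Hence $\mathbf b_N$ can be computed by enumeration.

*The induction.* We show that the successive leaders are

$$(q_0,0),\ R_1,\ (q_0,1),\ R_2,\ (q_0,2),\ R_3,\ (q_1,3),\ R_0,\ (q_1,4),\ \dots$$

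until $j_*$ is reached, if it ever is. More precisely, at the start of control phase $\ell$:

(A) the leader is $(q_{\lfloor\ell/3\rfloor},\ell)$, and $|d_{R_\ell}|\le C_0$;

(B) the depths of $R_{\ell+1},R_{\ell+2},R_{\ell+3}$ are within $1\%$ of $Y_\ell,Y_{\ell+1},Y_{\ell+2}$;

(C) the other members of $\mathcal Q_\ell$ have depths in $[Y_{3s}/2,\,9Y_{3s}]$, where $s=\max(0,\lfloor(\ell-1)/3\rfloor)$.

These statements hold for $\ell=0$. We check their propagation, and then the hypotheses of Lemma 7, using only the phases already completed.

*Registers.* Let $\tau_\ell$ be the depth of $R_{\ell+1}$ at the start of control phase $\ell$. In this phase, $R_\ell$ acquires depth $k_i\tau_\ell$ up to $C_0+C_1$, where $k_i=Y_{\ell+3}/Y_\ell$. Its rate is zero in the next five phases. Therefore

$$\Big|\frac{\tau_{\ell+3}}{Y_{\ell+3}}-\frac{\tau_\ell}{Y_\ell}\Big|\le\frac{C_0+6C_1}{Y_{\ell+3}}.$$

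Since $\sum_\ell1/Y_\ell\le4/M$, all relative errors of the stored values stay below $1\%$ for large $M$. This gives (B).

*Controls.* Let $\ell\ge1$ and $s=\lfloor(\ell-1)/3\rfloor$. Under the leader $R_\ell$, all members of $\mathcal Q_\ell$ have rate $-1$, so the one of least depth becomes the next leader.

At the start of control phase $\ell-4$, their depths differed by at most $9Y_{3s}/200$. For $\ell\le3$, they initially differed by at most $2$. Since then, the differences have changed only through at most eight phase errors and through the penalties of control phases $\ell-3,\ell-2,\ell-1$. These three phases include phase $3s$.

If $\ell=3s+1$ or $\ell=3s+2$, the accumulated penalty is $0$ for $(q_s,\ell)$ and $8\tau_{3s}$ for every other member.

If $\ell=3s+3$, it is $4\tau_{3s+e(q_s)}$ for $(q_s^+,\ell)$, it is $3\tau_{3s}$ for $(q_s^0,\ell)$ when $q_s^0\ne q_s^+$, and it is $8\tau_{3s}$ for the others. When the two successors differ, there are two cases.

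- If the tested counter is zero, then $3\tau_{3s}\le3.03Y_{3s}$ and $4\tau_{3s+e(q_s)}\ge3.96Y_{3s}$.
- If it is positive, then $4\tau_{3s+e(q_s)}\le2.02Y_{3s}$ and $3\tau_{3s}\ge2.97Y_{3s}$.

In every case, the correct control has the smallest penalty by at least $0.9Y_{3s}$, and all penalties lie in $[0,8.08Y_{3s}]$. For large $M$, this proves (A) and (C).

*The hypotheses of Lemma 7.* Consider control phase $\ell$ and the register phase after it. The stored register values are at least $0.99m_\ell$. By (C), the unselected members of the class in use stay at depth at least $m_\ell/200$, up to a bounded error. In each phase, the classes not in use have rate at least $1000$. Their members start at depth about $Y_0$, and each phase raises their depths by at least $1000\tau-C_1$, where $\tau$ belongs to that phase. This also bounds from below the value of $\tau$ in the following register phase. Thus $\tau$ and all the depths required in Lemma 7 are at least $m_\ell/300$.

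On the other hand, each phase multiplies the largest depth by at most $1010$. Hence

$$\Theta\le K\log\big(2+2\cdot1010^{2\ell+1}\,2^NM(N+1)\big).$$

One choice of $M$ makes this at most $m_\ell/300$ for all $\ell$ and $N$. The induction is complete.

*Conclusion.* If $\mathcal M$ does not halt, there are infinitely many phases and $p_{j_*}\le\varepsilon$ throughout. Lemma 6(c) gives (i). If $\mathcal M$ halts, there is a first $s$ with $q_s=q_{\rm h}$ and $4\mid s$. The block selected for control phase $3s$ is then $j_*$, and Lemma 7 gives (ii). Remark 2 transfers the result to real symmetric matrices and to every $\alpha>0$. □

**Corollary 1** *For the matrices of Theorem 1 and $\mathbf x^{(0)}=0$, the set of $\mathbf b\in\mathbb Q(\iota)^n$ for which MRMHSS converges is not recursively enumerable. In particular, every sufficient condition for convergence that can be verified by a finite computation misses some run in which each step has factor at most $0.6$.*

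*Proof* The inputs on which $\mathcal M$ halts are recursively enumerable and undecidable, so their complement is not recursively enumerable. Either an enumeration of the convergent runs, or a verifiable sufficient condition covering all runs in Theorem 1(i), would enumerate this complement. □

**Corollary 2** *For the same matrices, no algorithm computes $\limsup_k\|\mathbf r^{(k)}\|^{1/k}$ from $\mathbf b\in\mathbb Q(\iota)^n$ with error less than $0.2$.*

*Proof* For $\mathbf b_N$, this number equals $1$ if $\mathcal M$ halts on $N$, and it is at most $0.6$ otherwise. □

## 6 Conclusions

The MHSS iteration converges for every right-hand side on the system constructed here. With residual minimizing step lengths, the same iteration simulates an arbitrarily long computation, and its convergence becomes undecidable. Sufficient conditions such as those of [19] can be sharpened, but they cannot be completed to an algorithmic criterion for individual MRMHSS runs.

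The theorem assumes exact arithmetic, and the matrices satisfy the exact relations (16). In the halting case, stagnation may occur at an extremely small residual, so the result makes no claim about runs stopped at a fixed tolerance. The proof also uses two noncommuting preconditioned matrices. We do not know whether convergence of restarted GMRES with a single fixed preconditioner is undecidable.
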